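# The memory complexity of multiple change point detection: a Filtered Derivative method without window size

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper determines how much memory is needed to segment a series of $n$ independent observations in one pass, when the number, the sizes and the spacings of the changes in the mean are unknown. The answer is $(1+o(1))\log_2 n$ bits, besides the clock. First, we build a two-step Filtered Derivative method which has no window size, runs in linear time and keeps $(1+\varepsilon)\log_2 n$ bits. It detects and localizes change points at the minimax rates of procedures which store all the data. Next, we prove that with $(1-\varepsilon)\log_2 n$ bits no one-pass procedure can even count the change points, unless their energy is polynomially larger. Finally, when a valid window size $n^a$ is known, we show that $(\min(a,1-a/2)+o(1))\log_2 n$ bits are necessary and sufficient. This gives the exact price, in memory, of choosing the window automatically.

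## 1. INTRODUCTION

Wearable sensors and other small devices produce long series whose mean jumps from time to time. One would like to segment such a series on the device, reading each observation once. Three resources then compete: statistical accuracy, time and memory.

Bertrand, Fhima and Guillin (2011) asked for embeddable algorithms as accurate as penalized least squares, and proposed the Filtered Derivative with p-Value method (FDp-V). It selects potential change points with a difference of two moving averages, then tests each of them. In this way time and memory drop from $\mathcal O(n^2)$ to $\mathcal O(n)$. However, the user must supply a window size $A$ suited to the unknown spacing of the changes. These authors left open the automatic choice of $A$, as well as the non asymptotic analysis.

The statistical side is now well understood. A jump of size $\delta$, at distance $\Delta$ from its neighbours, can be detected when its energy $\delta^2\Delta$ exceeds a multiple of $\log(en/\Delta)$. It can then be localized within $\mathcal O(\delta^{-2})$, with an exponential tail. Verzelen et al. (2023) proved that these rates are optimal and attained them in time $\mathcal O(n\log n)$. See also Cho and Kirch (2022) and Levajković and Messer (2023) for moving sums with many windows, Pilliat et al. (2023) for a grid of only $\mathcal O(n)$ tests, and Jang and Walther (2024) for sharp detection constants. All these methods work on the stored series.

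On-line detectors need less memory. Those of Bifet and Gavaldà (2007), Romano et al. (2023) and Moen (2025) keep about $\log n$ numbers, that is, of order $\log^2 n$ bits at the usual precision. They aim at a short detection delay, which is of order $\delta^{-2}\log n$ in Moen (2025), rather than at optimal localization.

Lower bounds are known for a constant mean; see Berg et al. (2024) for a survey. Testing a small bias of a coin takes $\Omega(\log n)$ bits (Braverman et al., 2020, 2021). Wu et al. (2026) showed that a bounded mean can be estimated at the rate $n^{-1/2}$ with only $\frac12\log_2n+\mathcal O(1)$ bits. So a one-pass procedure need not even be able to store the sum of its observations.

In this paper, we find the memory complexity of optimal segmentation, with its leading constant. All window sizes together can be handled with $(1+\varepsilon)\log_2n$ bits, about the size of a single running sum, in linear time and at the optimal rates. Conversely, the constant $1$ cannot be lowered: counting change points takes twice as many bits as estimating a mean. With a known window the constant never exceeds $2/3$, so adaptation has a real cost.

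Section 2 describes the model and the method. Section 3 states the upper and lower bounds, and Section 4 treats a known window size. The proofs are gathered in Section 5.

## 2. DESCRIPTION OF THE CASCADED FILTERED DERIVATIVE METHOD

In this section, we fix the statistical and computational models. Then we describe the two steps of the method and the way its memory is coded.

#### The model:

We observe $X_t=\mu_t+\xi_t$ for $t=1,\dots,n$. The $\xi_t$ are independent and satisfy $\mathbb E e^{u\xi_t}\le e^{u^2/2}$ for all $u\in\mathbb R$. We assume $|\mu_t|\le R$, where $R\ge2$ is a fixed constant.

The change points $\tau_1<\dots<\tau_K$ are the times $\tau$ such that $\mu_\tau\ne\mu_{\tau+1}$. With $\tau_0=0$ and $\tau_{K+1}=n$, we set
$$\delta_k=|\mu_{\tau_k+1}-\mu_{\tau_k}|,\qquad \Delta_k=\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k).$$
Intervals of time are intervals of integers, and $\log$ is the natural logarithm.

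#### One-pass procedures:

A procedure with $W$ states, or $\log_2W$ bits, updates a state
$$M_t=f_t(M_{t-1},X_t,\omega)\in\{1,\dots,W\}.$$
The $f_t$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. At time $t$ the procedure may print records which depend on $(M_{t-1},X_t,\omega)$. It cannot read them back. We denote by $\widehat K$ the total number of printed records.

Thus the clock and the seed are free, which strengthens the lower bounds. The method of this section needs no stored seed, and charging it for the clock would add $\lceil\log_2 n\rceil$ bits. Time is counted in the usual operations on words of $\mathcal O(\log n)$ bits: arithmetic, shifts and position of the leading bit. Reading and rounding an observation counts as one operation.

#### Filtered Derivative at all levels:

We replace $X_t$ by the integer $Y_t=\lfloor X_t+U_t\rfloor$, where the $U_t$ are fresh uniform variables on $[0,1]$. The errors $e_t=Y_t-\mu_t$ are independent and centered, and $\mathbb Ee^{ue_t}\le e^{u^2}$ by Hoeffding's lemma. Hence
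$$\mathbb P\Big(\Big|\sum_t c_te_t\Big|\ge x\Big)\le 2\exp\Big(-\frac{x^2}{4\sum_t c_t^2}\Big).\tag{2.1}$$

The method uses an error level $\alpha$ and two constants which do not depend on the signal: a power of two $q\ge8$ and an integer $z$. We put $L=q^2$, $J=\lfloor\log_Ln\rfloor$ and, for $0\le j\le J$,
$$A_j=L^j,\qquad \lambda_j=z\sqrt{J-j+\lceil\log(e/\alpha)\rceil}.$$
A *$j$-block* is an interval $((i-1)A_j,\,iA_j]$. A *$j$-window* is the union of two consecutive $j$-blocks. The Filtered Derivative of a $j$-window is the difference between the averages of its two blocks. Its standardized version is obtained by multiplying by $\sqrt{A_j}=q^j$.

Level $j$ is handled by a *cell*, which is either on or off. A cell which is on holds:

- an integer $b_j$, which approximates $q^{-j}\sum Y_s$ over the last complete $j$-block;
- if $j\ge1$, an integer accumulator $a_j$;
- a list of potential change points of level $j-1$, always empty if $j=0$.

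A cell which has just been switched on has $b_j$ undefined, $a_j=0$ and an empty list. All cells are switched on at time $0$. Outside the cells, the method holds at most one *pending record*.

At time $t$, the cells $j=0,1,\dots$ are visited in this order, as long as cell $j$ is on and $A_j$ divides $t$. Each visited cell performs the two steps below.

#### Step 1: Screening for potential change points

1. **New block value.** If $j=0$, set $b=Y_t$. Otherwise set $b=\lfloor a_j/q\rfloor$ and replace $a_j$ by the remainder $a_j-qb$. If cell $j+1$ is on, add $b$ to $a_{j+1}$.

2. **Filtered Derivative.** If $b_j$ is defined, set $I=(t-2A_j,t]$ and $Z(I)=|b-b_j|$. If $Z(I)\ge z$, we call $I$ a *potential change point* of level $j$.

3. **Position.** A potential change point $I$ receives a position $\widetilde\tau(I)$. Take the position of the element with the largest $Z$ in the list of cell $j$ (the earliest in case of ties), or $t-A_j$ if the list is empty. Then round it up to a multiple of $\rho(I)$, the largest power of two not exceeding
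$$\max\big(1,\ A_j/\min(Z(I),\lambda_j)^2\big).$$

4. **Update.** Set $b_j=b$. Delete from the list of cell $j$ the windows not contained in $(t-A_j,t]$.

#### Step 2: Testing a potential change point

Suppose that Step 1 has produced a potential change point $I$.

- If $Z(I)<\lambda_j$, the triple $(I,Z(I),\widetilde\tau(I))$ is added to the list of cell $j+1$, provided that this cell is on.
- If $Z(I)\ge\lambda_j$, there is an *alarm* of level $j$. The pair $(I,\widetilde\tau(I))$ becomes the pending record and overwrites any older one. The cells $j,j+1,\dots,J$ are switched off.

#### End of a time step:

After the visits, three operations are carried out in this order.

- **Printing.** The pending record is printed and erased if it has level $j$ and was created at time $t-A_j$, or if $t=n$.
- **Restart.** Each cell $j$ which is off, and for which $A_j$ divides $t$, is switched on.
- **Truncation.** The cells which are on are coded from level $0$ upwards. We keep the longest initial sequence whose code has at most $(1+\varepsilon/2)\log_2n$ bits, and switch off the others.

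#### Coding of the cells:

For an integer $x$ and a power of two $Q$, let $\langle x\rangle_Q$ consist of $x \bmod Q$, followed by a sign bit and the gamma code (Elias, 1975) of $1+|\lfloor x/Q\rfloor|$. This is a prefix code of length at most
$$\log_2Q+2\log_2(1+|x|/Q)+4.\tag{2.2}$$

Put $t_j=A_j\lfloor t/A_j\rfloor$ and, for $j\ge1$, $r_j=(t_{j-1}-t_j)/A_{j-1}<L$. In each cell, one bit tells whether $b_j$ is defined. Cell $0$ stores $\langle b_0\rangle_1$ if $b_0$ is defined. A cell $j\ge1$ stores
$$\begin{cases}\langle b_j-qb_{j-1}\rangle_q\ \text{ and }\ \langle a_j-\lfloor r_jb_j/q\rfloor\rangle_q&\text{if $b_j$ is defined,}\\[2pt] \langle a_j-r_jb_{j-1}\rangle_L&\text{otherwise,}\end{cases}\tag{2.3}$$
where $r_jb_{j-1}$ is read as $0$ if $r_j=0$.

An element of a list is coded by a continuation bit, its window (at most $2L$ choices), the gamma code of $Z$, and its position (at most $4Z^2$ choices). This takes at most
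$$\log_2L+4\log_2Z+5\tag{2.4}$$
bits. One more bit closes the list. Given $t$, the cells can be decoded from level $0$ upwards.

**Remark 2.1.** Two features make the memory small. Where the mean is nearly constant, each level predicts the next one, so (2.3) stores only the new digits. Moreover, a position is stored only to the precision justified by the evidence $Z$.

Other ingredients are known. Block sums of geometric lengths are used by Bifet and Gavaldà (2007). Priority is given to the finest significant window by Baranowski et al. (2019) and Pilliat et al. (2023). Levajković and Messer (2023) follow maxima from large windows down to small ones. Here that descent is prepared in advance, because the data are gone when the alarm occurs.

## 3. THEORETICAL RESULTS

The first subsection gives the guarantees of the method. The second one shows that its memory is optimal.

### 3.1 Optimal segmentation with $(1+\varepsilon)\log_2n$ bits

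**Theorem 3.1 (Upper bound).** *For every $\varepsilon\in(0,1)$ there are constants $q,z,C,n_0$, depending only on $\varepsilon$ and $R$, such that the following holds for $n\ge n_0$ and $\alpha\in[1/n,1)$.*

*(i) On every input, the method of Section 2 keeps at most $(1+\varepsilon)\log_2n$ bits between two observations and performs at most $Cn$ operations. Its whole work space, clock included, is at most $C$ words.*

*Moreover, for every signal there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\alpha$ and the following properties.*

*(ii) On $\Omega$, the printed windows are pairwise disjoint and each of them contains a change point.*

*(iii) On $\Omega$, every change point $\tau_k$ such that*
$$\delta_k^2\Delta_k\ \ge\ C\log\frac{en}{\alpha\Delta_k}\tag{3.1}$$
*lies in a printed window which contains no other change point. This window is printed no later than time $\tau_k+C\delta_k^{-2}\log n$.*

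*(iv) The position $\widehat\tau_k$ printed with this window satisfies, for all $x>0$,*
$$\mathbb P\big(\Omega\cap\{\delta_k^2|\widehat\tau_k-\tau_k|>x\}\big)\le Ce^{-x/C}.$$

Nothing is assumed about the change points which violate (3.1). They may be arbitrarily numerous and close together. Up to constants, condition (3.1) and the tail in (iv) are the optimal ones of Verzelen et al. (2023). A union bound gives the following consequence.

**Corollary 3.1 (Recovery of the whole configuration).** *If all the change points satisfy (3.1), then with probability at least $1-2\alpha$ we have $\widehat K=K$ and $\delta_k^2|\widehat\tau_k-\tau_k|\le C\log(CK/\alpha)$ for every $k$.*

**Remark 3.1 (Change in the variance).** Let $X_t\sim\mathcal N(\mu,\sigma_t^2)$, with $\mu$ known and $\sigma_t\le1$. By Gaussian concentration, the sequence $|X_t-\mu|$ satisfies our model, with mean $\sigma_t\sqrt{2/\pi}$. So Theorem 3.1 also applies to changes in the variance.

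### 3.2 Fewer bits are not enough

For $H\ge1$, let $\mathcal S(H)$ be the set of signals such that $\delta_k^2\Delta_k\ge H$ for all $k$. We say that a procedure *counts the changes* on a set of signals if $\mathbb P(\widehat K=K)\ge2/3$ for each of them, when the noise is standard Gaussian. It need not localize anything, and its computing time is unlimited.

**Theorem 3.2 (Lower bound).** *There is an absolute constant $c>0$ such that, for $n\ge3$ and $H\ge1$, every procedure with $W$ states which counts the changes on $\mathcal S(H)$ satisfies*
$$W\ \ge\ \frac{c\,n}{H^7\log^2n}.$$

Thus, for large $n$, a procedure with $(1-\varepsilon)\log_2n$ bits needs $H\ge n^{\varepsilon/8}$. With $(1+\varepsilon)\log_2n$ bits, an energy of order $\log n$ is enough. Let $W^*(n,H)$ be the least number of states needed to count the changes on $\mathcal S(H)$. Theorems 3.1 and 3.2 together give its exponent.

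**Corollary 3.2 (Memory complexity of segmentation).** *If $H_n/\log n\to\infty$ and $H_n=n^{o(1)}$, then*
$$\log_2W^*(n,H_n)=(1+o(1))\log_2n.$$

The proof explains this value. A procedure which must be ready for a change at every scale has to know the current mean within about $n^{-1/2}$, throughout a long quiet stretch. This takes $\frac12\log_2n$ bits. Accumulating evidence against that value takes another $\frac12\log_2n$ bits, and the same bits cannot serve both purposes.

## 4. KNOWN WINDOW SIZE

In this section we return to the setting of FDp-V, where a valid window size is supplied. Let $\mathcal S(H,A)$ be the set of signals such that $\Delta_k\ge A$ and $\delta_k^2A\ge H$ for all $k$. Procedures may now depend on $A$. We denote by $W^*(n,H,A)$ the least number of states needed to count the changes on this set.

### 4.1 Matching bounds

**Theorem 4.1 (Known window size).**

*(i) There is an absolute constant $c>0$ such that, for $H\ge1$ and every integer $1\le A\le n/16$,*
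$$W^*(n,H,A)\ \ge\ c\,H^{-6}\min\big(A,\ n/\sqrt A\big).$$

*(ii) Fix $a,\varepsilon\in(0,1)$ and let $A=\lceil n^a\rceil$. There are a constant $C$ and, for large $n$, a procedure with at most $n^\varepsilon\min(A,n/\sqrt A)$ states having the following property. With probability tending to one, uniformly over $\mathcal S(C\log n,A)$, it prints once during each interval $(\tau_k,\tau_k+A/4]$ and at no other time.*

The procedure in (ii) computes the Filtered Derivative modulo a few random primes.

### 4.2 The price of adaptation

**Corollary 4.1.** *If $a\in(0,1)$, $H_n/\log n\to\infty$ and $H_n=n^{o(1)}$, then*
$$\log_2W^*(n,H_n,\lceil n^a\rceil)=\big(\min(a,\,1-a/2)+o(1)\big)\log_2n.$$

The most expensive known window is therefore $A=n^{2/3}$. Longer windows are cheaper: they allow fewer changes, so a short fingerprint of the current mean is enough.

| Problem | Number of bits, divided by $\log_2n$ |
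|---|---|
| Estimation of one constant mean (Wu et al., 2026) | $1/2$ |
| Segmentation with a known window $n^a$ | $\min(a,1-a/2)\le2/3$ |
| Segmentation with an unknown window | $1$ |

*Table 4.1: Leading constant of the memory complexity.*

## CONCLUSION

The window size of the Filtered Derivative can be dispensed with, at no cost in statistical rates or in the order of the running time. A bounded number of machine words is enough for this. The exact requirement is $(1+o(1))\log_2n$ bits, and below it the detectable energy jumps from logarithmic to polynomial.

These results are theoretical. The constants of Theorem 3.1 have not been optimized and grow quickly as $\varepsilon\to0$, and we report no numerical study. We have assumed bounded means and independent noise of known scale. Changes in slope, dependent data and the sharp detection constant under the same memory are not treated here.

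## 5. PROOF

***Proof of Theorem 3.1.*** We use four lemmas. Lemma 5.1 collects the deterministic properties of the algorithm, and Lemma 5.2 bounds its complexity. Lemma 5.3 defines the event $\Omega$. Lemma 5.4 shows that truncation never removes a cell which is needed near a detectable change. Then we prove detection and localization.

Throughout, $z^2\ge1024(\log L+3)$. The constants are chosen in the order $q$, $z$, then $C$ and $n_0$.

**Lemma 5.1.**

*(a) If cell $j$ is visited at time $t$, its new block value satisfies $\big|b-q^{-j}\sum_{t-A_j<s\le t}Y_s\big|<1$.*

*(b) If a cell $j\ge1$ is on after the restart of time $t$, then $\big|a_j-q^{1-j}\sum_{t_j<s\le t_{j-1}}Y_s\big|<q$.*

*(c) When a cell $j\ge1$ computes $Z(I)$, the value $Z(I')$ has been computed for every $(j-1)$-window $I'\subset I$. The list of cell $j$ then consists exactly of those with $Z(I')\ge z$. Moreover, $\widetilde\tau(I)\in I$ for every potential change point $I$.*

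*(d) Consider an alarm of level $j$ at time $t$. Every alarm during $(t,t+A_j]$ has level less than $j$, and the first alarm is printed if and only if there is none. Printed windows are pairwise disjoint.*

*Proof.* The cells which are on always form an initial sequence, and cell $j$ is switched on only at multiples of $A_j$. So, if cell $j$ is on, the cells $0,\dots,j$ have been on since the beginning of the current $j$-block. In particular, all the values used in (2.3) are defined.

Consider $\Phi_j=\sum_{l=1}^jq^{l-1}a_l$ for $j\ge1$. It increases by $Y_s$ at each time $s$. It is unchanged by the visit of a cell $1\le l<j$, and it decreases by $q^jb$ at the visit of cell $j$. At the end of a time step divisible by $A_j$, all of $a_1,\dots,a_j$ lie in $[0,q-1]$, so that $0\le\Phi_j<q^j$. This gives (a), which is trivial for $j=0$.

For (b), note that $a_j$ has not changed since time $t_{j-1}$. At that time $\Phi_j=q^{j-1}a_j+\Phi_{j-1}$, with $0\le\Phi_{j-1}<q^{j-1}$. It remains to compare with the value of $\Phi_j$ at time $t_j$.

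If $Z(I)$ is computed, the cells $j-1$ and $j$ have been on throughout $I$. So all $(j-1)$-windows inside $I$ were examined, and none gave an alarm. Item 4 of Step 1 has deleted exactly the listed windows which are not inside $I$. Since $\rho(I)$ divides the right end of $I$, rounding up keeps a point of $I$ in $I$. This gives (c), by induction on the level.

The alarm in (d) empties all cells of level at least $j$. So a later alarm of such a level has its window after $t$, and occurs at time $t+2A_j$ or later. The printing rule gives the stated equivalence. If the first alarm is printed, a later alarm of level $j'<j$ occurs after $t+A_j\ge t+2A_{j'}$, so its window is also after $t$. $\blacklozenge$

**Lemma 5.2.** *Statement (i) holds.*

*Proof.* By truncation, the cells take at most $(1+\varepsilon/2)\log_2n$ bits. The window of the pending record is determined by its level and the clock, and its position has at most $4\lambda_0^2=\mathcal O(\log n)$ values. So this record, the number of cells which are on and the length of the code take $\mathcal O(\log\log n)$ bits.

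We clip $Y_t$ to $[-n,n]$, which changes nothing on the event $\Omega$ defined below. Then a decoded cell fits in a bounded number of words.

Let $v$ be the largest level such that $A_v$ divides $t$. Apart from being switched off, only the cells $0,\dots,v+1$ can have their code changed at time $t$. We decode, update and recode them one after the other, remembering the old and new $b_{j-1}$. We stop appending to the new code once the budget is exceeded. The rest of the old code is moved by a shift. This uses a bounded number of words and $\mathcal O(v+1)$ operations.

If truncation removes cell $j$ and keeps those below it, finding the cut costs $\mathcal O(j+1)$ more operations. This happens at most $n/A_j+1$ times, because cell $j$ is switched on at most that often. The total time is $\mathcal O\big(\sum_j(j+1)n/A_j\big)=\mathcal O(n)$. $\blacklozenge$

We call $q^{-j}\sum_{s\in B}e_s$ the *noise* of a $j$-block $B$. Let $\beta_{j,i}(t)$ be the noise of the $i$-th most recent $j$-block completed at time $t$, or $0$ if there is none. Let $\gamma_j(t)=q^{-j}\sum_{t_j<s\le t_{j-1}}e_s$ for $j\ge1$, and $\gamma_0(t)=0$.

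**Lemma 5.3.** *For large $n$, the following event $\Omega$ has probability at least $1-\alpha$. The noise of every $j$-block is at most $\lambda_j/16$ in absolute value and, for all $t\le n$ and $1\le i\le2L$,*
$$\max\Big(\sum_{j=0}^J|\beta_{j,i}(t)|,\ \sum_{j=0}^J|\gamma_j(t)|\Big)\le8\sqrt{(J+1)\log n}.\tag{5.1}$$

*Proof.* There are at most $L^{J-j+1}$ blocks of level $j$. By (2.1), the first condition fails with probability at most
$$\sum_j2L^{J-j+1}e^{-\lambda_j^2/1024}\le\sum_j2e^{-3(J-j+\lceil\log(e/\alpha)\rceil)}\le\alpha/2.$$

Each sum in (5.1) is the maximum, over $2^{J+1}\le2n$ choices of signs, of a linear form $\sum c_se_s$. The normalized indicators of a $j$-block and a $j'$-block have scalar product at most $q^{-|j-j'|}$, and the intervals defining the $\gamma_j(t)$ are disjoint. So $\sum c_s^2\le2(J+1)$ in both cases. By (2.1), condition (5.1) fails with probability at most $(2L+1)\,n\cdot2n\cdot2n^{-8}\le\alpha/2$. $\blacklozenge$

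Let $I=(t-2A_j,t]$ be a window on which the signal is constant, or jumps only once, by $\delta$, between $\tau$ and $\tau+1$. Put $d(I)=0$ in the first case and $d(I)=\min(\tau-t+2A_j,\ t-\tau)$ in the second. If $\beta,\beta'$ are the noises of the two blocks, Lemma 5.1(a) gives
$$\big|Z(I)-\delta\,d(I)q^{-j}\big|\le2+|\beta|+|\beta'|.\tag{5.2}$$
On $\Omega$ the right side is at most $\lambda_j/4$. So there is no alarm on a window where the signal is constant. With Lemma 5.1(d), this proves (ii).

Now fix a change point satisfying (3.1), and drop the index $k$. Let $j^*$ be the least level such that $\delta q^{j^*}\ge3\lambda_{j^*}$, and put $A^*=A_{j^*}$. We check that $j^*$ exists and that
$$10A^*\le\Delta,\qquad \delta q^{j^*}\le\max(2R,\,3q\lambda_0)=\mathcal O(\sqrt{\log n}).\tag{5.3}$$

Since $\delta\le2R$, condition (3.1) gives $\Delta\ge10$ when $C$ is large. Let $j$ be the largest level with $10A_j\le\Delta$. Then $\delta^2A_j\ge\delta^2\Delta/(10L)$, while
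$$\lambda_j^2\le z^2\big(\log_L(10Ln/\Delta)+\log(e/\alpha)+1\big).$$
So $\delta^2A_j\ge9\lambda_j^2$ for large $C$, and $j^*\le j$. The second bound in (5.3) follows from the minimality of $j^*$.

Let $T=[\tau-4A^*,\tau+4A^*]$. For $t\in T$, the signal has no jump on $(t-2A^*,t]$ other than at $\tau$.

**Lemma 5.4.** *One can choose $q$, $z$ and $n_0$ so that, on $\Omega$, no cell $j\le j^*$ is switched off by truncation at a time $t\in T$.*

*Proof.* We bound the code length of those cells $j\le j^*$ which are on, just before truncation.

*The numbers.* Put $w_j=1+|\beta_{j,1}(t)|+|\gamma_j(t)|+\delta q^j$. We have $|\mu_s-\mu_t|\le\delta$ on $(t-2A^*,t]$. So Lemma 5.1(a,b) gives, whenever the left sides are defined,
$$|b_j-q^j\mu_t|\le w_j,\qquad|a_j-r_jq^{j-1}\mu_t|\le qw_j.$$
The mean $\mu_t$ cancels in each of the numbers coded in (2.3):
$$|b_j-qb_{j-1}|\le w_j+qw_{j-1},\qquad|a_j-\lfloor r_jb_j/q\rfloor|\le3qw_j,\qquad|a_j-r_jb_{j-1}|\le qw_j+Lw_{j-1}.$$
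In each case $|x|/Q\le3(w_j+w_{j-1})$ in (2.2). Since $2\log_2q=\log_2L$, the numbers and the flag bits take at most
$$J\log_2L+c_1\sum_{j\le j^*}(1+\log w_j)+2\log_2(1+R)\tag{5.4}$$
bits, where $c_1$ is an absolute constant.

Set $w_j=1$ for $j^*<j\le J$. We have $\log n\le(J+1)\log L$. So, by (5.1) and (5.3), the average of $w_0,\dots,w_J$ is at most $18\sqrt{\log L}$ for large $n$. By concavity of the logarithm, (5.4) is at most
$$\log_2n+c_1\Big(1+\frac{\log n}{\log L}\Big)\Big(1+\log\big(18\sqrt{\log L}\big)\Big)+2\log_2(1+R).$$
We fix $q$, depending only on $\varepsilon$, so that this is at most $(1+\varepsilon/4)\log_2n$ for large $n$.

*The lists.* The windows listed in cell $j$ lie in $(t_j-A_j,t]$. They involve only the $2L$ most recent $(j-1)$-blocks, each at most twice. By (5.1), (5.2) and (5.3), the sum of all their values $Z$, over the cells $j\le j^*$, is at most
$$2L\sum_{j<j^*}(2+\delta q^j)+32L\sqrt{(J+1)\log n}\le40L\log n$$
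for large $n$. Every listed value satisfies $Z\ge z$. So, by (2.4), the lists take at most
$$40L\log n\cdot\frac{\log_2L+4\log_2z+5}{z}$$
bits. We fix $z$ so that this is at most $(\varepsilon/4)\log_2n$, and finally we fix $n_0$. The total is then within the budget. $\blacklozenge$

*Proof of (iii).* We work on $\Omega$. Let $s$ be a multiple of $A^*$ with $|s-\tau|\le A^*/2$. By the restart rule and Lemma 5.4, the cells $0,\dots,j^*$ are on at the end of time $s-A^*$. Unless an alarm of level at most $j^*$ comes first, cell $j^*$ computes $Z(I)$ for $I=(s-A^*,s+A^*]$. Then (5.2) gives
$$Z(I)\ge\tfrac12\delta q^{j^*}-\tfrac14\lambda_{j^*}>\lambda_{j^*}.$$
In either case, there is an alarm of level at most $j^*$ during $T$.

Take the last such alarm, say of level $j$ at time $t$. The signal is not constant on its window, so this window contains $\tau$ and $t<\tau+2A^*$. Any alarm during $(t,t+A_j]$ would belong to $T$ and have level less than $j$. So there is none, and our alarm is printed by time $\tau+3A^*$. By (5.3), its window contains no other change point and $3A^*\le C\delta^{-2}\log n$.

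*Proof of (iv).* Let $i$ be an integer with $\delta q^i\ge3z$, $i\geq 0$. Let $E_i$ be the following event: for every $l\ge i$, all the $l$-blocks inside $(\tau-2A_{l+1},\tau+2A_{l+1}]$ have noise at most $\delta q^l/32$ in absolute value. Here $A_l=L^l$ for all $l$. By (2.1),
$$\mathbb P(E_i^c)\le\sum_{l\ge i}8L\,e^{-\delta^2A_l/4096}\le16L\,e^{-\delta^2A_i/4096}.\tag{5.5}$$
For a window made of such blocks, the right side of (5.2) is at most $\delta q^l/8$. We claim that, on $\Omega\cap E_i$,
$$|\widehat\tau-\tau|\le2A_i+18L\delta^{-2}.\tag{5.6}$$

Let $I_j$ be the printed window, of level $j\le j^*$. It contains $\tau$ and $\widehat\tau$, so (5.6) is clear if $j\le i$. Suppose that $j>i$. The minimality of $j^*$ gives $\delta q^{j-1}<3\lambda_{j-1}\le3\sqrt2\,\lambda_j$. The alarm and (5.2) give $\delta\,d(I_j)q^{-j}\ge3\lambda_j/4$. Therefore
$$d(I_j)\ge\frac{q}{4\sqrt2}A_{j-1}\ge A_{j-1},\qquad\rho(I_j)\le\max(1,\,18L\delta^{-2}).$$

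We now descend through the levels. Suppose that $l>i$ and that $I_l\subset I_j$ is a potential change point of level $l$ with $d(I_l)\ge A_{l-1}$. Consider the $(l-1)$-window centered at a multiple of $A_{l-1}$ nearest to $\tau$. It lies inside $I_l$ and has $d\ge A_{l-1}/2$. Hence its statistic is at least $\frac38\delta q^{l-1}\ge z$, and it is listed, by Lemma 5.1(c).

So the window $I_{l-1}$ from which $I_l$ takes its position satisfies $Z(I_{l-1})\ge\frac38\delta q^{l-1}$. Using (5.2) again, we get
$$d(I_{l-1})\ge A_{l-1}/4,\qquad\rho(I_{l-1})\le\max(1,\,8\delta^{-2}).$$
Since $L\ge4$, the descent continues down to a window $I_i$, which contains both $\tau$ and $\widetilde\tau(I_i)$.

The position $\widehat\tau$ is obtained from $\widetilde\tau(I_i)$ by rounding up successively to multiples of $\rho(I_{i+1}),\dots,\rho(I_j)$. These are powers of two, so the result is a single rounding up to a multiple of the largest one. It moves an integer by at most $18L\delta^{-2}$. This proves (5.6).

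Finally, let $x\ge\max(16R^2,36Lz^2)$, and let $i$ be the largest integer with $\delta^2A_i\le x/4$. Then $i\ge0$ and $\delta^2A_i>x/(4L)\ge9z^2$. The right side of (5.6) is at most $x\delta^{-2}$, so (5.5) gives (iv). Smaller values of $x$ are covered by enlarging $C$. $\blacksquare$

***Proof of Theorem 3.2.*** We cut the series into pieces. Lemma 5.5 turns a procedure which counts the changes into a very reliable test on one piece. Lemma 5.6 shows that a procedure which is mostly confined to few states cannot notice a small shift. Lemma 5.7 deduces a lower bound whenever the state reveals a short list containing the current mean. Lastly, we show that the state reveals the mean itself.

We may assume that $H$ is an integer. Let $A$ be an integer with $4H\le A\le n/16$. Let $g=2^h$ be the largest power of two with $Hg^2\le A$, so that
$$g\ge2,\qquad Hg^2\le A<4Hg^2.\tag{5.7}$$
Put $G=\{1+i/g:\ 0\le i<g\}$, $B=\lfloor n/(4A)\rfloor$ and $\eta=1/B$. Then $\eta\le\min(1/4,\,8A/n)$.

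For $\mu,\nu\in G$, $A\le t<2A$ and $1\le s\le A$, the *piece* $[\mu,t,\nu,s]$ is the signal of length $4A$ equal to
$$\mu\ \text{ on }[1,t],\qquad\nu\ \text{ on }(t,t+s],\qquad0\ \text{ on }(t+s,4A].$$
Its *label* is $0$ if $\nu=\mu$, and $1$ otherwise. Let $\mathcal F$ be the family of pieces with $\nu=\mu$ or $(\nu-\mu)^2s\ge H$. Let $\mathcal F_A\subset\mathcal F$ be the family of all pieces with $s=A$.

A concatenation of $B$ pieces of $\mathcal F$, completed by zeros up to length $n$, belongs to $\mathcal S(H)$. With pieces of $\mathcal F_A$, it belongs to $\mathcal S(H,A)$. In both cases, $K$ is $2B-1$ plus the sum of the labels.

The next lemma follows the one-pass case of the streaming XOR lemma of Assadi and Vishvajeet (2021).

**Lemma 5.5.** *Suppose that a procedure with $W$ states counts the changes on $\mathcal S(H)$, respectively on $\mathcal S(H,A)$. Then there is a procedure with $2W$ states, called the tester, which reads one noisy piece and guesses its label from its final state and its seed. Its error probability is at most $\eta$ for every piece of $\mathcal F$, respectively of $\mathcal F_A$.*

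*Proof.* We add to the state the parity of the number of printed records. The final state then gives the parity of the sum of the labels with probability at least $2/3$.

Let $\pi$ be any prior on the family of pieces. Let $\eta(\pi)$ be the infimum of the Bayes error over deterministic testers with $2W$ states. Draw the $B$ pieces independently from $\pi$, with labels $y_1,\dots,y_B$. Fix the seed, and the observations after time $4AB$, so that the probability of success is still at least $2/3$.

Let $m_i$ be the state after $i$ pieces. Prescribing $(m_0,\dots,m_B)$ imposes a separate condition on each noisy piece. So, given these states, the labels are independent, and the law of $y_i$ depends only on $(m_{i-1},m_i)$.

Put $\chi_i=|\mathbb E[(-1)^{y_i}\mid m_{i-1},m_i]|$. Started from a fixed state, the procedure acting on piece $i$, followed by the best guess, is a tester. Hence $\mathbb E[\chi_i\mid m_0,\dots,m_{i-1}]\le1-2\eta(\pi)$, and
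$$\tfrac13\le\mathbb E\prod_{i=1}^B\chi_i\le(1-2\eta(\pi))^B.$$
Thus $\eta(\pi)\le(\log3)/(2B)<\eta$ for every $\pi$. The family of pieces is finite. By the separating hyperplane theorem, some finite mixture of deterministic testers has error less than $\eta$ on every piece. The seed selects the component of the mixture. $\blacklozenge$

The core of the next proof is the argument by which Paterson et al. (2009) bounded the overhang of a stack of blocks, written here with convex functions. We apply it to the conditional score of the state, an object also used by Wu et al. (2026). The exponent $1/3$ is the threshold found by Braverman et al. (2021) for the coin problem. Our application requires a version which tolerates rare visits to arbitrarily many other states.

**Lemma 5.6.** *A deterministic procedure reads $m$ independent $\mathcal N(\mu+u,1)$ observations, starting from an independent random state whose law does not depend on $u$. Denote by $P_u$ the resulting law. Let $\Gamma_0,\dots,\Gamma_{m-1}$ be sets of states, let $\theta\in\mathbb R$, and put*
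$$V=\sum_{t<m}|\Gamma_t|,\qquad U=\sum_{t<m}P_0(M_t\notin\Gamma_t),\qquad\zeta=3|\theta|V^{1/3}.$$
*Then the total variation distance between the laws of $M_m$ under $P_0$ and $P_\theta$ is at most*
$$\zeta+\tfrac12|\theta|\sqrt{U+m\zeta}.$$

*Proof.* Let $\widetilde P_u$ be the hybrid law under which
$$X_t=\mu+u\mathbf 1\{M_{t-1}\in\Gamma_{t-1}\}+\xi_t,$$
with independent standard Gaussian $\xi_t$. Then $\widetilde P_0=P_0$. The score at time $t$ is $S_t=\sum_{s\le t}\mathbf 1\{M_{s-1}\in\Gamma_{s-1}\}\xi_s$. We claim that, for every $u$, every $t\le m$ and every set of states $E$,
$$\Big|\frac d{du}\widetilde P_u(M_t\in E)\Big|=\big|\widetilde{\mathbb E}_u[\mathbf 1\{M_t\in E\}S_t]\big|\le3V^{1/3}.\tag{5.8}$$

Suppose this is true. Then the laws of each $M_t$ under $P_0$ and $\widetilde P_\theta$ are within $\zeta$ in total variation. Hence
$$\mathrm{KL}(\widetilde P_\theta\,\|\,P_\theta)=\frac{\theta^2}2\sum_{t<m}\widetilde P_\theta(M_t\notin\Gamma_t)\le\frac{\theta^2}2(U+m\zeta),$$
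and Pinsker's inequality gives the lemma.

To prove (5.8), condition on all the $|\xi_s|$. The signs of the $\xi_s$ remain independent and fair. Put $\overline S_s=\mathbb E[S_s\mid M_s]$. Then $\overline S_0=0$ and
$$\overline S_s=\mathbb E\big[\overline S_{s-1}+\mathbf 1\{M_{s-1}\in\Gamma_{s-1}\}\xi_s\ \big|\ M_s\big].$$
So the law of $\overline S_s$ is obtained from that of $\overline S_{s-1}$ by at most $|\Gamma_{s-1}|$ splittings, followed by a conditional expectation. A splitting sends some mass at a point $y$ equally to $y\pm|\xi_s|$.

Associate with a law the convex function $x\mapsto\mathbb E|\cdot-x|$. A splitting changes this function only inside $I=[y-|\xi_s|,y+|\xi_s|]$, so the new function lies below the old chord over $I$. A conditional expectation can only decrease the function.

Define a convex function $F$ by starting from $|x|$ and, at each splitting up to time $t$, replacing $F$ on $I$ by its chord. By induction, $F$ dominates the function of the current law. In particular, at the end, $\mathbb E|\overline S_t|\le F(0)$. Put
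$$\mathcal A=\int(F(x)-|x|)\,dx,\qquad\mathcal E=\int(1-F'(x)^2)\,dx.$$

One replacement adds to $F$ a function $\varphi\ge0$ which vanishes outside the interior of $I$. It increases $\mathcal A$ by $\int\varphi$. Since the new slope is constant on $I$, it increases $\mathcal E$ by exactly $\int\varphi'^2$. Moreover,
$$\int\varphi\le\tfrac12|I|\int|\varphi'|\le\tfrac12|I|^{3/2}\Big(\int\varphi'^2\Big)^{1/2}.$$
Summing over the replacements, the Cauchy–Schwarz inequality gives $\mathcal A^2\le\frac14\mathcal E\sum|I|^3$.

The final $F$ is convex, piecewise linear and equal to $|x|$ outside a compact set. So $F(x)=\mathbb E|\Xi-x|$ for some centered variable $\Xi$. We have $\mathcal A=\mathbb E\,\Xi^2$ and
$$\mathcal E=4\int\mathbb P(\Xi\le x)\mathbb P(\Xi>x)\,dx\le4\,\mathbb E|\Xi|\le4\sqrt{\mathcal A}.$$
Therefore $\mathcal A^{3/2}\le\sum|I|^3$, and
$$\mathbb E|\overline S_t|\le\sqrt{\mathcal A}\le2\Big(\sum_{s\le t}|\Gamma_{s-1}|\,|\xi_s|^3\Big)^{1/3}.$$
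We remove the conditioning by Jensen's inequality. Since $\mathbb E|\xi_s|^3<2$, this gives (5.8). $\blacklozenge$

**Lemma 5.7.** *Suppose that, for $A\le t<2A$, each state $m$ of the tester is given a list $\Lambda_t(m)\subset G$ of at most $N$ elements. The lists may depend on the seed, enlarged if necessary. Suppose that, for all $\mu\in G$ and all such $t$,*
$$\mathbb P\big(\mu\notin\Lambda_t(M_t)\big)\le\frac1{20H}\tag{5.9}$$
*when the first $t$ observations have mean $\mu$. Then $W\ge c\,g^2/(NH^4)$, where $c>0$ is an absolute constant.*

*Proof.* Draw $\mu$ uniformly in $G$, and let $\nu=\mu\pm1/g$ be a neighbour of $\mu$ in $G$. The pieces $[\mu,A,\mu,A]$ and $[\mu,A,\nu,A]$ have different labels and agree after time $2A$. So, on average over the seed, the two laws of $M_{2A}$ are at total variation distance at least $1-2\eta\ge1/2$.

For fixed $\mu$ and fixed seed, apply Lemma 5.6 to the times $(A,2A]$, with $|\theta|=1/g$ and $\Gamma_t=\{m:\mu\in\Lambda_t(m)\}$. The average of $V$ is at most $2AWN/g$. By (5.9), the average of $U$ is at most $A/(20H)$.

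Put $\bar\zeta=3g^{-1}(2AWN/g)^{1/3}$. Jensen's inequality and $A<4Hg^2$ give
$$\frac12\le\bar\zeta+\sqrt{\frac1{20}+H\bar\zeta}.$$
This forces $\bar\zeta\ge1/(20H)$, that is, $2AWN\ge g^4/(60H)^3$. We conclude by using $A<4Hg^2$ once more. $\blacklozenge$

To build the lists, we question the state of the tester by feeding it simulated futures. Add to the seed independent standard Gaussian variables $\xi'_1,\dots,\xi'_{4A}$. Let $Q_t(m,\nu,s)$ be the answer of the tester when it starts from state $m$ at time $t$, reads $\nu+\xi'_l$ at the times $l\in(t,t+s]$, and reads $\xi'_l$ afterwards.

Suppose that the first $t$ observations have mean $\mu$, and write $Q(\nu,s)=Q_t(M_t,\nu,s)$. This variable has the law of the answer on the piece $[\mu,t,\nu,s]$. For the tester associated with $\mathcal F$, we obtain
$$\mathbb P(Q(\nu,s)=0)\le\eta\quad\text{if }(\nu-\mu)^2s\ge H,\tag{5.10}$$
$$\mathbb P(Q(\nu,s)=1)\le\sqrt{e\eta}\quad\text{if }(\nu-\mu)^2s\le1.\tag{5.11}$$
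Bound (5.11) follows from the Cauchy–Schwarz inequality. Indeed, the likelihood ratio of $[\mu,t,\nu,s]$ with respect to $[\mu,t,\mu,s]$ has second moment $e^{(\nu-\mu)^2s}\le e$.

We now recover $\mu$ digit by digit. For $1\le i\le h$, put $s_i=H4^i\le A$, and let $G_i$ be a maximal $s_i^{-1/2}$-separated subset of $G$. Set $\nu_0=1$. Let $\nu_i$ be the smallest $\nu\in G_i$ such that
$$|\nu-\nu_{i-1}|\le3\cdot2^{-i}\quad\text{and}\quad Q_t(m,\nu,s_i)=0.$$
We put $\Lambda_t(m)=\{\nu_h\}$, or $\Lambda_t(m)=\emptyset$ if some $\nu_i$ does not exist.

For each $i$, fix $\nu_i^*\in G_i$ within $s_i^{-1/2}\le2^{-i}$ of $\mu$. Consider the event that, for every $i$:

- $Q(\nu_i^*,s_i)=0$;
- $Q(\nu,s_i)=1$ for all $\nu\in G_i$ with $2^{-i}\le|\nu-\mu|\le5\cdot2^{-i}$.

The second condition concerns at most $11\sqrt H$ points. By (5.10) and (5.11), the event fails with probability at most
$$h\big(\sqrt{e\eta}+11\sqrt H\,\eta\big).\tag{5.12}$$

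On this event, $|\nu_i-\mu|<2^{-i}$ for all $i$. This is true for $i=0$. If it holds for $i-1$, then $\nu_i^*$ is admissible, so $\nu_i$ exists. It lies within $5\cdot2^{-i}$ of $\mu$ and has answer $0$, hence $|\nu_i-\mu|<2^{-i}$. For $i=h$ this means $\nu_h=\mu$.

Finally, take $A=\lfloor n/(c_2H^2\log^2n)\rfloor$, with a large absolute constant $c_2$. If $A<4H$, the theorem is trivial for small $c$. Otherwise, $h\le\log n$ and $\eta\le8A/n$ show that (5.12) is at most $1/(20H)$. Lemma 5.7 with $N=1$, together with (5.7), gives
$$W\ge\frac{c\,g^2}{H^4}\ge\frac{c\,A}{4H^5}\ge\frac{c'\,n}{H^7\log^2n}.\qquad\blacksquare$$

## PROOF FOR KNOWN WINDOW SIZE

***Proof of Theorem 4.1(i).*** As before, we may assume that $H$ is an integer and that $A\ge4H$. We use the tester associated with $\mathcal F_A$, and put $N=40H(1+\eta g)$.

If $\eta>1/(40H)$, then $N\ge g$ and the lists $\Lambda_t(m)=G$ satisfy (5.9).

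Otherwise, consider the set $\{\nu\in G:Q_t(m,\nu,A)=0\}$. At $m=M_t$, it misses $\mu$ with probability at most $\eta\le1/(40H)$, and its expected size is at most $1+\eta g$. Let $\Lambda_t(m)$ be this set if its size is at most $N$, and the empty set otherwise. By Markov's inequality, (5.9) holds again.

In both cases, Lemma 5.7 gives
$$W\ge c\,H^{-5}\min(g^2,\,g/\eta).$$
It remains to use $g^2\ge A/(4H)$ and $1/\eta\ge n/(8A)$. $\blacksquare$

***Proof of Theorem 4.1(ii).*** We use fingerprints modulo random primes, as in Karp and Rabin (1987), and modular counters, as in Wu et al. (2026). Put $P=n^{\varepsilon/6}$ and $\kappa=\min(\sqrt A,n/A)$. Let $m$ be the least integer with $P^{m-2}\ge\kappa$; it is bounded in terms of $\varepsilon$. Put
$$s=\lfloor A/(8m)\rfloor,\qquad u=\lceil8\sqrt{s\log n}\rceil.$$
The seed provides independent primes $p_0,\dots,p_{m-1}$, uniform among those in $[P,2P]$. Their indices are read modulo $m$.

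*The procedure.* Cut time into blocks of length $s$. Let $T_i=\lfloor u^{-1}\sum Y_t\rfloor$, where the sum is over block $i$. During this block we keep the running sum modulo $up_i$, which gives $T_i \bmod p_i$ at its end. We also keep the last $m$ such residues.

At the end of a block $i>m$, there is an alarm if
$$T_i-T_{i-m}\not\equiv-1,\,0,\,1\pmod{p_i}.$$
The alarm is printed, unless something was printed at the end of one of the $m$ preceding blocks.

The number of states is at most $2uP\,(2P)^m(m+1)$. Since $P^{m+1}<\kappa P^4$, this is at most $n^\varepsilon\kappa\sqrt A=n^\varepsilon\min(A,n/\sqrt A)$ for large $n$.

*No false alarm.* By (2.1), with probability at least $1-2n^{-3}$, we have $|\sum e_t|<u/2$ on every block. We work on this event. If the signal is constant on the blocks $i-m,\dots,i$, then $|T_i-T_{i-m}|\le1$ and there is no alarm.

Let $i_k$ be the block containing $\tau_k+1$. Alarms can only occur in the ranges $i_k\le i\le i_k+m$. Since $i_{k+1}-i_k\ge8m$, each range containing an alarm produces exactly one print. That print occurs during $(\tau_k,\tau_k+A/4]$.

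*No missed change.* Put $d_k=\lfloor\delta_ks/u\rfloor$. For $C$ large, we have $4\le d_k\le R\sqrt A$. If $i_k<i<i_k+m$, the blocks $i-m$ and $i$ lie on opposite sides of the change, so $|T_i-T_{i-m}|$ differs from $\delta_ks/u$ by less than $2$. In the absence of an alarm, $p_i$ therefore divides
$$\Pi(d_k),\qquad\text{where }\ \Pi(d)=\prod_{l=-2}^3(d+l)\in[1,n^4].$$
Thus a missed change forces at least $m-1$ of the $m$ primes to divide $\Pi(d_k)$.

This integer has at most $24/\varepsilon$ prime factors in $[P,2P]$. By the prime number theorem, that interval contains at least $cP/\log P$ primes. So, for a given $d$, the probability that $m-1$ of the primes divide $\Pi(d)$ is $\mathcal O\big((\log n/P)^{m-1}\big)$.

The $d_k$ take at most $\min(K,R\sqrt A)\le R\kappa\le RP^{m-2}$ distinct values. Hence the probability of missing some change is $\mathcal O\big((\log n)^{m-1}/P\big)$, which tends to zero. $\blacksquare$
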